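\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\IB}{\mathrm{IB}}
\newcommand{\one}{\mathbf{1}}

\title{The wrapping effect from two moment inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interval Bound Propagation (IBP) certifies a neural network by enclosing the output of every layer in a box. These repeated enclosures cause an overestimation called the wrapping effect. By the main theorem of Krukowski et al., $k$ random orthogonal layers of width $n$ turn the cube $[-1,1]^n$ into an IBP box with radii close to $(2n/\pi)^{k/2}$, while the optimal radii are close to $(2n/\pi)^{1/2}$. Both relative errors are $O(1/\sqrt n)$. We give a short, self-contained proof. It carries a lower bound on the mean and an upper bound on the second moment through the network, and combines them once, at the output. It needs no spherical integrals, Gamma functions, asymptotic expansions or union bounds. For $k\le n$, it bounds the mean square relative error of each radius by $k/n$.
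\end{abstract}

\section{Introduction}

A network used in a safety-critical task should come with a guarantee that small changes of the input do not alter its prediction. Interval bound propagation \citep{gowal,mirman} is one of the cheapest ways to obtain such a guarantee. Its weakness is that a box forgets all relations between coordinates. The resulting loss accumulates from layer to layer, and is known in validated numerics as the \emph{wrapping effect} \citep{neumaier}.

Several works measure this loss at initialization. \citet{shi} derive a recursion for the expected widths when the weights are independent, and estimate the growth factor of orthogonal layers numerically. \citet{mao} compare the optimal and layer-wise boxes of deep linear networks, and show that tightness decays exponentially with depth. \citet[Theorem~2.1]{krukowski} treat orthogonal layers. They find the growth factor $\sqrt{2n/\pi}$ per layer, with relative error $O(1/\sqrt n)$.

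Their proof has three steps. First, two moments of the $\ell_1$ norm of a random unit vector are computed by integration over the sphere and expanded asymptotically. Next, Chebyshev's inequality controls one coordinate after one layer. Finally, this estimate is applied recursively. The first step can be shortened by known means: \citet[Theorem~3.1 and Example~3.3]{klz} obtain these moments, the mean as a ratio of Gamma functions, from the classical independence of the length and direction of a Gaussian vector. The last step needs an additional argument. The one-layer estimate assumes that the input is a cube and controls one output radius, whereas the next layer uses all $n$ radii. A union bound with Chebyshev's inequality leaves an error as large as the main term. Sharper tail bounds do not restore the rate either, since the largest of the $n$ relative errors is not $O(1/\sqrt n)$ (Proposition~\ref{prop:no}).

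We avoid the difficulty by not asking the intermediate boxes to be close to cubes. If $\E X\ge1$ and $\E X^2\le1+\eta$, then $\E(X-1)^2\le\eta$. One-sided bounds of this kind pass directly through a layer, because IBP multiplies the radii by a nonnegative matrix. They also make the exact mean unnecessary, which removes the Gamma functions. The Gaussian calculation of the second moment is that of \citet{klz}, and the propagation of the mean is as in \citet{shi}. What we add is the propagation of the second moment and the observation that these two inequalities suffice.

The paper makes two contributions:
\begin{itemize}
\item We prove the theorem of \citet{krukowski} by an elementary argument with explicit constants. The whole proof is in Section~\ref{sec:wrap}.
\item As the original statement is informal, we examine its other possible readings in Section~\ref{sec:scope} and the Appendix. The proof uses neither of these parts.
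\end{itemize}

\section{Wrapping effect in orthogonal layers}\label{sec:wrap}

Write $\IB(X)$ for the smallest axis-parallel box containing a bounded set $X\subset\R^n$. For a nonnegative vector $r$, let $[-r,r]=\prod_i[-r_i,r_i]$. We call the $r_i$ the \emph{radii} of this box. The maximum of $\sum_j a_{ij}x_j$ over the box is $\sum_j|a_{ij}|r_j$, so
\begin{equation}\label{eq:ib}
\IB(A[-r,r])=[-|A|r,|A|r],\qquad\text{where }|A|=[|a_{ij}|].
\end{equation}
A \emph{random orthogonal map} means a Haar distributed one. Each of its rows is uniform on the unit sphere. Throughout,
\[
\one=(1,\ldots,1),\qquad \lambda=\sqrt{2n/\pi},\qquad c=\pi/2-1 .
\]
We begin with a single row.

\begin{lemma}\label{lem:row}
If $V$ is uniform on the unit sphere of $\R^n$ and $R=\|V\|_1$, then
\[
\E R\ge\lambda,\qquad \E R^2=\lambda^2(1+c/n).
\]
\end{lemma}

\begin{proof}
Write a standard Gaussian vector as $G=\rho V$, where $\rho=\|G\|_2$. By rotation invariance, $V$ is uniform and independent of $\rho$. We have $\|G\|_1=\rho R$, $\E\rho^2=n$ and $\E|G_j|=\sqrt{2/\pi}$. Hence
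\[
\sqrt n\,\E R\ge\E\rho\,\E R=\E\|G\|_1=n\sqrt{2/\pi},
\qquad
n\,\E R^2=\E\|G\|_1^2=n+\tfrac2\pi n(n-1)=\lambda^2(n+c).\qedhere
\]
\end{proof}

Next we pass a random box through one layer. Its radii may be unequal and may depend on each other.

\begin{proposition}\label{prop:layer}
Let $W$ be a random orthogonal map, and let $x$ be a nonnegative random vector independent of $W$. Suppose that $\E x_j\ge\alpha\ge0$ and $\E x_j^2\le\beta$ for all $j$. Then every coordinate of $y=|W|x$ satisfies
\[
\E y_i\ge\lambda\alpha,\qquad \E y_i^2\le\lambda^2(1+c/n)\beta .
\]
\end{proposition}

\begin{proof}
Let $V$ be the $i$-th row of $W$. Since $2x_jx_l\le x_j^2+x_l^2$, we have $\E(x_jx_l)\le\beta$. By independence,
\[
\E y_i=\sum_j\E|V_j|\,\E x_j\ge\alpha\,\E R,
\qquad
\E y_i^2=\sum_{j,l}\E|V_jV_l|\,\E(x_jx_l)\le\beta\,\E R^2 .
\]
Now apply Lemma~\ref{lem:row}.
\end{proof}

The conclusion has the same form as the hypothesis, so the proposition can be iterated.

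\begin{theorem}\label{thm:main}
Let $U_1,\ldots,U_k$ be independent random orthogonal maps of $\R^n$, with product $U=U_k\cdots U_1$. Put $B_0=[-\one,\one]$ and $B_t=\IB(U_tB_{t-1})$. Write $\IB(UB_0)=[-s,s]$ and $B_t=[-r_t,r_t]$. Then, for all $n,k\ge1$ and every coordinate $i$,
\begin{equation}\label{eq:main}
\E\Big(\frac{s_i}{\lambda}-1\Big)^2\le\frac cn,
\qquad
\E\Big(\frac{r_{k,i}}{\lambda^k}-1\Big)^2\le\Big(1+\frac cn\Big)^k-1 .
\end{equation}
In particular, for every fixed $k$,
\[
\IB(UB_0)=\lambda\big([-\one,\one]+O(1/\sqrt n)\big),
\qquad
B_k=\lambda^k\big([-\one,\one]+O(1/\sqrt n)\big),
\]
where the error in each coordinate is $O(1/\sqrt n)$ in $L^2$, and hence in probability.
\end{theorem}

\begin{proof}
By \eqref{eq:ib}, $r_t=|U_t|r_{t-1}$, and $r_{t-1}$ is independent of $U_t$. Start from $r_0=\one$ and apply Proposition~\ref{prop:layer} $k$ times. For $X=r_{k,i}/\lambda^k$ this gives $\E X\ge1$ and $\E X^2\le(1+c/n)^k$. Therefore
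\[
\E(X-1)^2=\E X^2-2\,\E X+1\le(1+c/n)^k-1 .
\]
By independence and the invariance of Haar measure, $U$ is itself a random orthogonal map. The bound for $s_i$ is thus the case of one layer.
\end{proof}

The estimate remains useful when the depth grows with the width. Since $c<\ln2$, for $k\le n$ we have $(1+c/n)^k\le2^{k/n}\le1+k/n$. Markov's inequality then gives
\[
\Prob\Big(\Big|\frac{r_{k,i}}{\lambda^k}-1\Big|\ge\frac a{\sqrt n}\Big)\le\frac k{a^2}
\qquad(a>0).
\]
So whenever $k=o(n)$, IBP overestimates any given radius by the factor $(1+o(1))(2n/\pi)^{(k-1)/2}$, in probability.

Lemma~\ref{lem:row} also shows that $\operatorname{Var}R\le\E(R-\lambda)^2\le1-2/\pi$. The limiting variance $1+1/\pi$ given in Lemma~2.1 of \citet{krukowski} is therefore too large. This is harmless there, as only boundedness is used.

\section{Scope of the theorem}\label{sec:scope}

\citet{krukowski} state their theorem with the symbol $\approx$ and without naming a distribution. Its meaning comes from their Proposition~2.1, from which it is deduced. There the map is random, and the estimate is proved for each fixed coordinate with probability arbitrarily close to one. Theorem~\ref{thm:main} gives this conclusion with the same leading constants and the same rate. We now consider the other readings.

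\paragraph{Deterministic or dependent layers}
Randomness is necessary, as the choice $U_t=\mathrm{Id}$ shows. The formula for the optimal box also needs an assumption on the joint law, since $U_2=U_1^{-1}$ gives $U_2U_1=\mathrm{Id}$. Our proof of it applies whenever the product is Haar distributed.

The formula for $B_k$ holds for arbitrarily dependent Haar layers, with a larger constant. Put $e_t=r_t-\lambda^t\one$ and $d_t=\max_i(\E e_{t,i}^2)^{1/2}$. If $V$ is the $i$-th row of $U_t$, the Cauchy--Schwarz inequality gives
\[
|e_{t,i}|=\Big|\lambda^{t-1}(R-\lambda)+\sum_j|V_j|e_{t-1,j}\Big|
\le\lambda^{t-1}|R-\lambda|+\|e_{t-1}\|_2 .
\]
Taking $L^2$ norms, we get $d_t\le\lambda^{t-1}+\sqrt n\,d_{t-1}$. Since $d_0=0$ and $\lambda\le\sqrt n$, it follows that $d_k\le kn^{(k-1)/2}$. Thus $d_k/\lambda^k\le k(\pi/2)^{k/2}/\sqrt n$.

\paragraph{Dependence on depth}
Our constant depends on $k$, as does the one produced by $k$ uses of the original one-layer estimate. No mean square bound can hold uniformly in $k$. Indeed, $\E\rho<\sqrt n$ gives $\E R>\lambda$, so for independent layers and fixed $n$ we have $\E r_{k,i}/\lambda^k=(\E R/\lambda)^k\to\infty$.

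\paragraph{All coordinates at once}
One might ask for a single likely event on which all $n$ radii have relative error $O(1/\sqrt n)$. This is false already for one layer (Proposition~\ref{prop:no}). For fixed $k$, the simultaneous statement does hold with error $O(\sqrt{\ln n/n})$ (Proposition~\ref{prop:all}).

\section{Conclusion}

A random orthogonal layer multiplies a lower bound on the mean radius by $\lambda$, and an upper bound on the mean square radius by $\lambda^2(1+c/n)$. The second factor is almost the square of the first. This alone gives both the exponential growth of IBP bounds and its error term.

\paragraph{Limitations}
Like the original theorem, our result concerns linear layers with random weights, and does not describe trained networks. We do not claim that the dependence on $k$ in \eqref{eq:main} is optimal.

\appendix

\section{Simultaneous bounds}

We prove the two claims made at the end of Section~\ref{sec:scope}. The first uses the familiar Gram--Schmidt coupling of a Haar matrix with independent vectors; see, for example, \citet{jiang}. It also uses Theorem~3.6 of \citet{klz}: for $R$ as in Lemma~\ref{lem:row}, $R-\lambda$ converges in distribution to $N\sim\mathcal N(0,1-3/\pi)$ as $n\to\infty$.

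\begin{proposition}\label{prop:no}
Let $U$ be a random orthogonal map of $\R^n$ and let $s=|U|\one$. For every fixed $a$,
\[
\Prob\big(\max_i s_i\le\lambda+a\big)\to0\qquad\text{as }n\to\infty .
\]
\end{proposition}

\begin{proof}
Construct the rows of $U$ by applying the Gram--Schmidt process to independent uniform unit vectors $v_1,\ldots,v_n$. Let $P_i$ be the orthogonal projection onto the span of $v_1,\ldots,v_{i-1}$, and let $\sigma_i$ be the vector of signs of $v_i$. Since $\|v_i-P_iv_i\|_2\le1$,
\[
s_i\ge\|v_i-P_iv_i\|_1\ge\langle\sigma_i,v_i-P_iv_i\rangle\ge\|v_i\|_1-Z_i,
\qquad Z_i=\|P_i\sigma_i\|_2\,\|P_iv_i\|_2 .
\]
The centered vectors $\sigma_i$ and $v_i$ are independent of $P_i$, and their covariance matrices are $\mathrm{Id}$ and $\mathrm{Id}/n$. Hence $\E\|P_i\sigma_i\|_2^2=i-1$ and $\E\|P_iv_i\|_2^2=(i-1)/n$, so $\E Z_i\le(i-1)/\sqrt n$. For fixed $m\le n$, Markov's inequality for $Z_1,\ldots,Z_m$ and the independence of the $v_i$ give
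\[
\Prob\big(\max_i s_i\le\lambda+a\big)\le\Prob(R\le\lambda+a+1)^m+m^2/\sqrt n .
\]
As $n\to\infty$, the right side tends to $\Prob(N\le a+1)^m$. Now let $m\to\infty$.
\end{proof}

The second claim follows from standard symmetrization and a Chernoff bound.

\begin{proposition}\label{prop:all}
In the setting of Theorem~\ref{thm:main}, let $0<\delta<1$ and suppose that
\[
\varepsilon:=\lambda^{-1}\Big(1+\sqrt{2\pi\ln\big(2n(k+1)/\delta\big)}\Big)\le1 .
\]
Then, with probability at least $1-\delta$,
\[
(1-\varepsilon)\lambda B_0\subset\IB(UB_0)\subset(1+\varepsilon)\lambda B_0,
\qquad
(1-\varepsilon)^k\lambda^kB_0\subset B_k\subset(1+\varepsilon)^k\lambda^kB_0 .
\]
\end{proposition}

\begin{proof}
In the notation of Lemma~\ref{lem:row}, put $\mu=\E R$ and $\nu=\E\rho$. We have $|\mu-\lambda|\le1$, because $\E(R-\lambda)^2\le1$. Also $\nu\ge\lambda$, because $\nu\mu=\lambda\sqrt n$ and $\mu\le\sqrt n$.

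Let $g,g'$ be independent standard normal variables. Since $\E(\|G\|_1\mid V)=\nu R$, two uses of Jensen's inequality and the symmetry of $|g|-|g'|$ give, for real $\theta$,
\[
\E e^{\theta\nu(R-\mu)}
\le\big(\E e^{\theta(|g|-\E|g|)}\big)^n
\le\big(\E\cosh(\theta(|g|-|g'|))\big)^n
\le\big(\E\cosh(\theta(g-g'))\big)^n=e^{n\theta^2}.
\]
Chernoff's bound yields $\Prob(|R-\mu|\ge a)\le2e^{-\nu^2a^2/(4n)}\le2e^{-a^2/(2\pi)}$ for $a>0$. By a union bound, with probability at least $1-\delta$ all $n(k+1)$ row sums of $|U|,|U_1|,\ldots,|U_k|$ lie in $[(1-\varepsilon)\lambda,(1+\varepsilon)\lambda]$. These matrices are nonnegative, so the inclusions follow from $s=|U|\one$ and $r_k=|U_k|\cdots|U_1|\one$.
\end{proof}

\end{document}
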